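\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\epsilon}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{A Bernstein Inequality For Spatial Lattice Processes\\ With A Size-Free Mixing Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}
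\maketitle

\begin{abstract}
We prove a Bernstein inequality for bounded strongly mixing random fields on $\Z^N$ which requires neither a mixing rate nor stationarity. Its remainder is a constant multiple of one mixing coefficient, with no factor depending on the sample size, and its variance term involves only the marginal variances. The resulting tail bounds have the optimal order for logarithmic, polynomial and exponential-type mixing rates. At the critical rate $\exp(-k^N)$ the optimal large deviation exponent for ${\bf n}$ observations is ${\bf n}/(\log {\bf n})^N$.
\end{abstract}

\section{Introduction}

The inequality of \cite{bernstein1927} states that a sum $S$ of ${\bf n}$ independent centered random variables bounded by $B$ satisfies $\p(|S|\ge\epsilon)\le 2\exp\{-c\epsilon^2/(V+B\epsilon)\}$, where $V$ is the sum of their variances. The sample size ${\bf n}$ enters only through $V$.

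This feature is usually lost under dependence. For strongly mixing time series, the inequality of \citet[Theorem~6.1]{rio2000} with block length $q$ has a remainder of order $B{\bf n}\alpha(q)/\epsilon$. For geometric mixing, \cite{mpr2009} obtain a Bernstein inequality with a sum of covariances in the variance term and a factor $(\log{\bf n})^2$ in the linear term. Subexponential rates are treated in \cite{mpr2011}. \cite{brycdembo1996} show that geometric mixing does not suffice for a large deviation principle.

For random fields on $\Z^N$, \citet[Theorem~3.1]{vkf2017} give a Bernstein inequality based on blocks of volume ${\bf P}$ at distance $q$. It is stated for every mixing rate, but it is informative only if $\alpha(q)\le\exp(-{\bf n}/{\bf P})$. Under exponential mixing, \citet[Corollary~2.2]{krebs2017} reaches an exponent of order $\epsilon/(B{\bf n}^{1-1/N}(\log{\bf n})^2)$. At a polynomial rate $\alpha(k)=O(k^{-p})$ one can use the moment inequalities of \cite{dedecker2001} or \cite{bcz2023}, which give tail bounds of order $(B\sqrt{\bf n}/\epsilon)^r$ for $2\le r<2p/N$.

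Here we keep the mixing condition of \cite{vkf2017} and show that, for every finite index set, every $q$ and every median $m$ of $S$,
\[
\p(|S-m|\ge\epsilon)\le C\exp\Big\{-\frac{c\,\epsilon^2}{q_0^NV+BH(q)\epsilon}\Big\}+C\alpha(q),
\qquad H(q)=\Big(1+\sum_{k=1}^{q-1}\Big(\log\frac1{\alpha(k)}\Big)^{-1/N}\Big)^N .
\]
The constants depend only on $N$, and $q_0$ is the first distance at which $\alpha$ falls below a fixed threshold. There are three gains. The remainder contains neither ${\bf n}$ nor the number of blocks. The variance term contains neither covariances nor the quantity $B^2{\bf n}\sum_k k^{N-1}\alpha(k)$, even if this series diverges; this matters for summands such as those of kernel estimators, whose variance is much smaller than $B^2$. Finally, the block volume is replaced by the smaller number $H(q)$. For instance, if $\alpha(k)=O(k^{-p})$ with any $p>0$, then
\begin{equation}\label{EqPoly}
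\p(|S-m|\ge\epsilon)\le A_1\exp(-A_2\epsilon^2/V)+A_1(B/\epsilon)^{p/N},
\end{equation}
and the second term has the optimal order. We also say when the median can be replaced by the mean.

The mixing coefficient in question allows interlaced index sets, and our proof depends on this. For $N=1$ it is a stronger assumption than the usual one, so the time series results above are not special cases of ours. Our lower bounds are attained by non-stationary fields. For stationary fields the condition is equivalent to a maximal correlation condition (\cite{bradley1993}), and we claim no optimality within that smaller class. We have not optimized the constants.

Several ideas in the proofs are borrowed. Splitting the index set at random was used for moment bounds under interlaced maximal correlation conditions by \cite{bradley1992} and \cite{brycsmolenski1993}. Squaring a tail probability goes back to \cite{hj1974}. The recursion for Laplace transforms on Cantor-like sets is due to \cite{mpr2009}, and related constructions on $\Z^N$ appear in \cite{krebs2017} and \cite{bcz2023}. We also average over shifted grids as in \cite{ntv2003}, use a random coloring in the spirit of \cite{ayz1995}, and define an extremal law by inclusion and exclusion as does \cite{shearer1985}.

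Section~\ref{SecDef} fixes the notation. Section~\ref{SecMain} contains the Bernstein inequality, a version for unbounded variables and the consequences for specific rates. The lower bounds are in Section~\ref{SecLower}, and auxiliary inequalities are collected in the Appendix.

\section{Definitions and Notation}\label{SecDef}

Let $\N=\{1,2,\ldots\}$, $N\in\N$, and let $Z=\{Z(s):s\in\Z^N\}$ be a real-valued random field. Distances between points and between subsets of $\Z^N$ are taken in the maximum norm and are denoted by $d_\infty$. A cube of side $L$ is a translate of $\{1,\ldots,L\}^N$. For $\sigma$-algebras $\cF,\cG$ put $\alpha(\cF,\cG)=\sup\{|\p(A\cap A')-\p(A)\p(A')|:A\in\cF,A'\in\cG\}$, a number in $[0,1/4]$. With $\cF(I)=\sigma(Z(s):s\in I)$, the mixing coefficients of $Z$ are
\[
\alpha(k)=\sup\{\alpha(\cF(I),\cF(I')):I,I'\subseteq\Z^N,\ d_\infty(I,I')\ge k\},\qquad k\in\N,
\]
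and $Z$ is strongly mixing if they tend to zero. For such a field set $\ell(0)=1$, $\ell(k)=\log(1/\alpha(k))\in(1,\infty]$ for $k\in\N$, and
\[
H(q)=\Big(\sum_{k=0}^{q-1}\ell(k)^{-1/N}\Big)^N,\qquad q_0=\min\{k\in\N:\alpha(k)\le 2^{-N-13}\}.
\]
Thus $1\le H(q)\le q^N$. Neither $H(q)$ nor $q_0$ decreases when the $\alpha(k)$ are replaced by upper bounds. Given a finite set $I\subset\Z^N$, we write
\[
S=\sum_{s\in I}Z(s),\qquad V=\sum_{s\in I}\Var Z(s),\qquad {\bf n}=|I|,
\]
and $m$ denotes any median of $S$.

A finite family $(X_j)$ of random variables is called \emph{$\delta$-independent} if $\alpha(\sigma(X_j:j\in A),\sigma(X_j:j\notin A))\le\delta$ for every set $A$ of indices. A family is \emph{symmetric} if $(X_j)$ and $(-X_j)$ have the same joint law. The letter $\eta$ with an index denotes independent uniform random signs, independent of everything else. Positive constants $C,c$ depend only on $N$ and may change from line to line; $C_1,C_2,C_3$ also depend only on $N$ and stay fixed.

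\section{Exponential inequalities for \texorpdfstring{$\alpha$}{alpha}-mixing lattice processes with arbitrary mixing rates}\label{SecMain}

\begin{theorem}[Bernstein inequality]\label{ThmMain}
There are constants $C,c>0$, depending only on $N$, with the following property. Let $Z$ be a strongly mixing random field on $\Z^N$ with $|Z(s)|\le B$ for all $s$, and let $I\subset\Z^N$ be finite. Then for all $q\in\N$ and $\epsilon>0$
\begin{equation}\label{EqMain}
\p(|S-m|\ge\epsilon)\le C\exp\Big\{-\frac{c\,\epsilon^2}{q_0^NV+BH(q)\,\epsilon}\Big\}+C\alpha(q).
\end{equation}
If $\epsilon\ge CB{\bf n}\,\alpha(q)$, the same bound holds with $\E S$ in place of $m$.
\end{theorem}

\begin{proof}
Write $H=H(q)$, $h=H^{1/N}$ and $v=q_0^NV$. Let $Z'$ be an independent copy of $Z$ and $Y=Z-Z'$. The field $Y$ is symmetric and bounded by $2B$, and its mixing coefficients are at most $2\alpha(k)$ by Proposition~\ref{PropCov}(c). The main task is to show that for every real $t$ with $0<t\le\ell(q)$
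\begin{equation}\label{EqGoal}
\p\Big(\Big|\sum_{s\in I}Y(s)\Big|>C(\sqrt{vt}+BHt)\Big)\le Ce^{-t}.
\end{equation}
By enlarging $C$, we may assume that $t$ exceeds any given constant depending only on $N$. We refer to this by saying that $t$ is large.

\medskip\noindent\emph{Step 1: scales.}
Let $J=\lfloor\log_2t\rfloor$. For $0\le i\le J$ put
\[
t_i=2^{i-J}t,\qquad k_i=\min\{k\in\N:\ell(k)\ge t_i\}.
\]
Then $2^i\le t_i<2^{i+1}$, $t_J=t$ and $k_0\le\dots\le k_J\le q$. If $0\le k<k_i$, then $\ell(k)\le t_i$. Since $\sum_{j\ge0}2^{-j/N}\le2N$, it follows that
\[
\sum_{i=0}^Jk_it_i^{-1/N}=\sum_{k=0}^{q-1}\ \sum_{i:\,k_i>k}t_i^{-1/N}\le2N\sum_{k=0}^{q-1}\ell(k)^{-1/N}=2Nh.
\]
Define $g_i=k_i+\lfloor h\rfloor$, $D_i=8N^2ht_i^{1/N}$ and $M_i=\lceil D_i/g_i\rceil$. We have $g_i\ge h$ and $\sum_ig_it_i^{-1/N}\le4Nh$, that is, $\sum_ig_i/D_i\le1/(2N)$. Consequently
\begin{equation}\label{EqScales}
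\sum_{i=0}^J\frac1{M_i}\le\frac1{2N},\qquad k_i\le D_i\le M_ig_i\le2D_i,\qquad\sum_{i=0}^JM_i\le 16N^2\sum_{i=0}^Jt_i\le32N^2t.
\end{equation}

\medskip\noindent\emph{Step 2: nested partitions.}
Tile $\Z^N$ by a grid of cubes of side $k_J$ and sort the cubes into $2^N$ classes by the parities of their grid coordinates. Different cubes of one class have distance greater than $k_J$. Fix a class, and let $\cD$ be the collection of nonempty intersections of its cubes with $I$.

For $u\in[0,1)$ and $0\le i<J$, the $i$-th corridor is the set of sites $s$ such that $\lfloor s_l/g_i\rfloor\equiv\lfloor uM_i\rfloor\pmod{M_i}$ for some coordinate $l$. Its complement consists of cubes of side $(M_i-1)g_i$, which we call $i$-cubes. They repeat with period $M_ig_i$ and have mutual distances greater than $g_i$. Let $K_u$ be the set of sites outside all $J$ corridors. By \eqref{EqScales},
\[
\pi(s):=\int_0^1 1_{K_u}(s)\,du\ge1-\sum_iN/M_i\ge1/2 .
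\]
Put
\begin{equation}\label{EqAverage}
\frac1\lambda=4(16N^2)^NBH+\sqrt{8v/t},\qquad\xi_u(s)=\frac{\lambda Y(s)1_{K_u}(s)}{\pi(s)},\qquad\text{so that}\quad\lambda Y(s)=\int_0^1\xi_u(s)\,du.
\end{equation}

Fix $u$ until the end of Step 5. Let $\cP_J$ consist of the nonempty sets $\Delta\cap K_u$, $\Delta\in\cD$. For $i=J-1,\ldots,0$, let $\cP_i$ consist of the nonempty intersections of the members of $\cP_{i+1}$ with the $i$-cubes. We call these sets cells. Different cells of $\cP_i$ have distance at least $k_i$. So any family of random variables indexed by $\cP_i$, each a function of $Y$ on its own cell, is $2e^{-t_i}$-independent.

A cell of $\cP_i$ lies in a cube of side at most $2D_i$. As $2D_{i+1}\le4M_ig_i$, a cell of $\cP_{i+1}$ is the union of at most $d=5^N$ cells of $\cP_i$. Moreover $|\xi_u(s)|\le4B\lambda$ and $\E\xi_u(s)^2\le8\lambda^2\Var Z(s)$, so the choice of $\lambda$ gives
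\begin{equation}\label{EqNorm}
\sum_{s\in\nu}|\xi_u(s)|\le t_i\quad(\nu\in\cP_i),\qquad q_0^N\sum_{s\in I}\E\xi_u(s)^2\le t.
\end{equation}
We write $X_\nu=\sum_{s\in\nu}\xi_u(s)$ and $Q_i=\sum_{\nu\in\cP_i}X_\nu^2$.

\medskip\noindent\emph{Step 3: the sums of squares.}
The expectation of $Q_i$ can be much larger than $t$ because of rare events. We therefore bound a quantile of $Q_i$ first and then remove such events by conditioning.

Let $W=\sum_{\nu\in\cP_i}\pm X_\nu$ with arbitrary deterministic signs. Tile $\Z^N$ by a grid of cubes of side $q_0$, and let $U_j$ be the contribution of the sites of the $j$-th cube to $W$. The Cauchy--Schwarz inequality and \eqref{EqNorm} give $\sum_j\E U_j^2\le t$. Within each of the $2^N$ parity classes the $U_j$ are symmetric and $2\alpha(q_0)$-independent. Apply Proposition~\ref{PropSigns} and Chebyshev's inequality to each class. With $y^2=6144\,t$ this yields
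\[
\p(|W|>2^{N+1}y)\le4t/y^2+2^{N+4}\alpha(q_0)\le1/384 .
\]
The same bound then holds for $W=\sum_\nu\eta_\nu X_\nu$. Given $Y$, this sum has second moment $Q_i$ and fourth moment at most $3Q_i^2$. By the Paley--Zygmund inequality, $W^2\ge Q_i/2$ with conditional probability at least $1/12$. Hence, with $C_1=2\cdot4^{N+1}\cdot6144$,
\[
\p(Q_i>C_1t)\le1/32 .
\]

Now let $i\le j\le J$ and group the terms of $Q_i$ by the cells of $\cP_j$. This writes $Q_i$ as the sum of a $2e^{-t_j}$-independent family with values in $[0,t_j^2]$. We use Proposition~\ref{PropSquare} with $x=C_1tt_j\ge\max\{C_1t,6t_j^2\}$. Since $3^j\le t_j^2$ and $8^{-2^j}\le e^{-t_j}$, we obtain
\begin{equation}\label{EqQtail}
\p(Q_i>C_1tt_j^3)\le33e^{-t_j},\qquad0\le i\le j\le J.
\end{equation}
Let $G=\{\max_iQ_i\le C_1t^4\}$. As $t$ is large, $\p(G^c)\le33(J+1)e^{-t}\le e^{-t/2}\le1/2$. Denote probability, expectation and covariance conditional on $G$ by $\p_G$, $\E_G$ and $\Cov_G$. By \eqref{EqQtail},
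\begin{equation}\label{EqQmoment}
\E_GQ_i^2\le2C_1^2t^2\Big(t_i^6+33\sum_{j=i}^{J-1}t_{j+1}^6e^{-t_j}\Big)\le Ct^2t_i^6 .
\end{equation}
The event $G$ is invariant under $Y\mapsto-Y$, so $Y$ is symmetric under $\p_G$. Also, $|\p_G(A)-\p(A)|\le\p(G^c)$ for every event $A$. Hence the families indexed by $\cP_i$ from Step 2 are $\delta_i$-independent under $\p_G$, where
\begin{equation}\label{EqDelta}
\delta_i:=5e^{-t_i/2}\ge2e^{-t_i}+3\p(G^c).
\end{equation}

\medskip\noindent\emph{Step 4: Laplace transforms of the cells.}
For $0<\theta\le1/32$ put $\Lambda_i=\sum_{\nu\in\cP_i}\log\E_Ge^{\theta X_\nu}$. If $\nu\in\cP_0$, then $|\theta X_\nu|\le1$. From $e^z\le1+z+z^2$ for $|z|\le1$, symmetry and \eqref{EqQmoment} we get $\Lambda_0\le\theta^2\E_GQ_0\le C\theta^2t$.

Let $i<J$. List the cells of $\cP_i$ inside $\omega\in\cP_{i+1}$ as $\omega_1,\ldots,\omega_d$, adding empty sets if necessary. For $2\le l\le d$ put
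\[
f_{\omega,l}=\exp\{\theta(X_{\omega_1}+\dots+X_{\omega_{l-1}})\}-1,\qquad f'_{\omega,l}=\exp\{\theta X_{\omega_l}\}-1 .
\]
Both have nonnegative $\p_G$-expectation by symmetry. Therefore, omitting the indices,
\[
\E_G[(1+f)(1+f')]\le\E_G[1+f]\,\E_G[1+f']\,\big(1+|\Cov_G(f,f')|\big).
\]
Taking logarithms and summing over $l$ and $\omega$ gives
\begin{equation}\label{EqRecursion}
\Lambda_{i+1}\le\Lambda_i+\sum_{l=2}^d\ \sum_{\omega\in\cP_{i+1}}|\Cov_G(f_{\omega,l},f'_{\omega,l})| .
\end{equation}

We estimate the inner sum as a whole. Fix $l$, choose $e_\omega\in\{-1,1\}$ to be the sign of the covariance belonging to $\omega$, and set $U=\sum_\omega\eta_\omega e_\omega f_{\omega,l}$ and $U'=\sum_\omega\eta_\omega f'_{\omega,l}$. The inner sum equals $\E_\eta\Cov_G(U,U')$, where the covariance is computed for fixed signs and $\E_\eta$ averages over them. For fixed signs, $U$ and $U'$ depend on disjoint sets of cells of $\cP_i$. By Proposition~\ref{PropCov}(a) and H\"older's inequality,
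\[
\E_\eta\Cov_G(U,U')\le12\,\delta_i^{1/2}\,(\E_\eta\E_GU^4)^{1/4}\,(\E_\eta\E_G(U')^4)^{1/4}.
\]
We have $\E_\eta U^4\le3(\sum_\omega f_{\omega,l}^2)^2$, and likewise for $U'$. Since $|e^z-1|\le|z|e^{|z|}$ and the exponents are bounded by $\theta t_{i+1}=2\theta t_i$, both $\sum_\omega f_{\omega,l}^2$ and $\sum_\omega(f'_{\omega,l})^2$ are at most $d\theta^2e^{4\theta t_i}Q_i$. With \eqref{EqQmoment} and \eqref{EqDelta}, the recursion \eqref{EqRecursion} becomes
\[
\Lambda_{i+1}\le\Lambda_i+C\theta^2t\,t_i^3e^{4\theta t_i-t_i/4}\le\Lambda_i+C\theta^2t\,t_i^3e^{-t_i/8}.
\]
Summing over $i$ shows that $\Lambda_J\le C_2\theta^2t$ for all $\theta\le1/32$. From now on $\theta=\min\{1/32,(16C_2)^{-1/2}\}$, so that
\begin{equation}\label{EqLambda}
\Lambda_J\le t/16 .
\end{equation}

\medskip\noindent\emph{Step 5: combining the largest cells.}
We claim that $\Psi_u=\sum_{\nu\in\cP_J}\log\cosh(\theta X_\nu)$ satisfies
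\begin{equation}\label{EqPsiu}
\p(\Psi_u>2t)\le23e^{-t/4}.
\end{equation}
The number of cells is not bounded in terms of $t$, so we merge them into a controlled number of groups. Put $w_\nu=\cosh(\theta X_\nu)-1\ge0$ and $b=e^{t/16}$. On $G$ we have
\[
\sum_\nu w_\nu\le\theta^2e^{\theta t}Q_J\le C_1t^4e^{t/32}\le b,
\]
because $t$ is large. Give each cell of $\cP_J$ one of $r=\lceil b^2\rceil$ colors. Let $W_\rho$ be the sum of the $w_\nu$ of color $\rho$, and let $\Phi=\sum_{\rho=1}^r\log(1+W_\rho)$.

First fix the coloring. The variables $\Pi_0=1$ and $\Pi_\rho=\min\{e^t,(1+W_1)\cdots(1+W_\rho)\}$ satisfy $\Pi_\rho\le\Pi_{\rho-1}(1+W_\rho)$. Proposition~\ref{PropCov}(b) gives
\[
\E_G\Pi_\rho\le(1+\E_GW_\rho)\,\E_G\Pi_{\rho-1}+\delta_Jbe^t .
\]
By symmetry, $\prod_\rho(1+\E_GW_\rho)\le\prod_\nu(1+\E_Gw_\nu)=e^{\Lambda_J}$. Hence $\E_G\Pi_r\le e^{\Lambda_J}(1+r\delta_Jbe^t)$. Since $r\delta_Jb\le10e^{-5t/16}$, Markov's inequality and \eqref{EqLambda} yield
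\[
\p_G(\Phi\ge t)\le e^{t/16}(e^{-t}+10e^{-5t/16})\le11e^{-t/4}.
\]

Now choose the colors uniformly, independently of each other and of $Y$. For $x,y\ge0$ we have $0\le\log(1+x)+\log(1+y)-\log(1+x+y)\le xy$. By induction, $\Psi_u-\Phi$ lies between $0$ and the sum of $w_\nu w_{\nu'}$ over all unordered pairs of different cells of the same color. For every realization of $Y$ in $G$, the average of this sum over the colorings is at most $b^2/(2r)\le1/2$. So $\Phi\ge\Psi_u-1$ for at least half of the colorings. It follows that $\p_G(\Psi_u>2t)\le22e^{-t/4}$, and adding $\p(G^c)$ proves \eqref{EqPsiu}.

\medskip\noindent\emph{Step 6: proof of \eqref{EqGoal}.}
For $\Delta\in\cD$ let $T_\Delta=\lambda\sum_{s\in\Delta}Y(s)$. This family is symmetric and $2e^{-t}$-independent, and $|T_\Delta|\le t$ by \eqref{EqAverage} and \eqref{EqNorm}. Since $\log\cosh$ is convex, \eqref{EqAverage} also gives
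\[
\Psi:=\sum_{\Delta\in\cD}\log\cosh(\theta T_\Delta)\le\int_0^1\Psi_u\,du\le\max_u\Psi_u .
\]
The variable $\Psi_u$ depends on $u$ only through $(\lfloor uM_i\rfloor)_{i<J}$. This vector takes at most $1+\sum_iM_i\le Ct$ values, because its entries are monotone in $u$. By \eqref{EqPsiu}, and as $t$ is large,
\[
\p(\Psi>2t)\le Cte^{-t/4}\le\tfrac14e^{-t/8}.
\]
The terms of $\Psi$ lie in $[0,t/32]$. So Proposition~\ref{PropSquare} with $x=2t$ and $j=3$ improves this to $\p(\Psi>54t)\le33e^{-t}$.

Given $Y$, we have $\E_\eta\exp(\pm\theta\sum_\Delta\eta_\Delta T_\Delta)=e^\Psi$. Hence $\p(\theta|\sum_\Delta\eta_\Delta T_\Delta|>55t)\le35e^{-t}$, and Proposition~\ref{PropSigns} yields
\[
\p\Big(\Big|\sum_{\Delta\in\cD}\sum_{s\in\Delta}Y(s)\Big|>\frac{110\,t}{\theta\lambda}\Big)\le156e^{-t}.
\]
As $t/\lambda\le C(\sqrt{vt}+BHt)$, a union bound over the $2^N$ classes of Step 2 proves \eqref{EqGoal}.

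\medskip\noindent\emph{Step 7: conclusion.}
Let $S'=\sum_{s\in I}Z'(s)$. Since $S'$ is independent of $S$ and has median $m$,
\begin{equation}\label{EqSym}
\p(|S-m|\ge\epsilon)\le2\p(|S-S'|\ge\epsilon).
\end{equation}
Take $t=\min\{\ell(q),c\epsilon^2/(v+BH\epsilon)\}$, with $c$ so small that the threshold in \eqref{EqGoal} is less than $\epsilon$. This gives \eqref{EqMain}.

Integrating \eqref{EqMain} over $0<\epsilon\le2B{\bf n}$ shows that
\[
|\E S-m|\le\E|S-m|\le C_3\big(\sqrt v+BH+B{\bf n}\alpha(q)\big).
\]
Let $\epsilon\ge4C_3B{\bf n}\alpha(q)$. If also $\epsilon\ge4C_3(\sqrt v+BH)$, then $|\E S-m|\le\epsilon/2$, and we apply \eqref{EqMain} with $\epsilon/2$. Otherwise $\epsilon^2/(v+BH\epsilon)$ is bounded by a constant depending only on $N$, and the assertion is trivial after enlarging $C$.
\end{proof}

Up to constants depending on $N$, Theorem~\ref{ThmMain} contains Theorem~3.1 of \cite{vkf2017}. That result concerns centered variables with variances at most $\sigma^2$ on a box, and blocks of volume ${\bf P}<{\bf n}$ whose sides lie between $q$ and $\overline p$. With $\bar v=(\sigma^2+B^2\sum_{k\le\overline p}k^{N-1}\alpha(k)){\bf n}$, its bound is at least
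\[
2\exp\Big\{12\sqrt e\,2^N\frac{\bf n}{\bf P}\,\alpha(q)^{{\bf P}/[{\bf n}(2^N+1)]}-\beta\epsilon+\beta^2\bar v\Big\},\qquad 0<\beta<\frac1{2^{N+1}eB{\bf P}} .
\]
If this is less than $1$ for some $\epsilon\le B{\bf n}$, the power of $\alpha(q)$ is less than $2^{-2N-6}$. Then $\alpha(q)\le\min\{2^{-N-13},e^{-{\bf n}/{\bf P}}\}$. In particular $q_0\le q$, and $q_0^NV\le C\bar v$ because $q_0^N\le C(1+\sum_{k<q_0}k^{N-1}\alpha(k))$. Moreover $H(q)\le{\bf P}$, $\alpha(q)\le e^{-\epsilon/(B{\bf P})}$ and ${\bf n}\alpha(q)\le{\bf P}$. Hence Theorem~\ref{ThmMain} gives
\[
\p(|S|\ge\epsilon)\le C\exp\{-c\epsilon^2/(\bar v+B{\bf P}\epsilon)\},
\]
the range $\epsilon\le CB{\bf P}$ being trivial. No choice of $\beta$ gives an exponent of larger order.

Because only marginal variances occur, unbounded variables require no more than a truncation.

\begin{theorem}\label{ThmUnbounded}
Let $Z$ be a strongly mixing random field with finite variances, and let $I\subset\Z^N$ be finite. Then for all $B>0$, $q\in\N$ and $\epsilon>0$
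\[
\p(|S-m|\ge\epsilon)\le C\exp\Big\{-\frac{c\,\epsilon^2}{q_0^NV+BH(q)\,\epsilon}\Big\}+C\alpha(q)+4\sum_{s\in I}\p(|Z(s)|>B).
\]
\end{theorem}

\begin{proof}
Let $\tilde Z(s)$ be the point of $[-B,B]$ nearest to $Z(s)$. It is a $1$-Lipschitz function of $Z(s)$, so neither the variances nor the mixing coefficients increase. Let $\tilde S$ be the sum of $\tilde Z$ over $I$ and $\tilde m$ a median of $\tilde S$. By \eqref{EqSym},
\[
\p(|S-m|\ge\epsilon)\le4\p(|S-\tilde m|\ge\epsilon/2)\le4\p(|\tilde S-\tilde m|\ge\epsilon/2)+4\p(S\ne\tilde S).
\]
It remains to apply Theorem~\ref{ThmMain} to $\tilde Z$.
\end{proof}

We next choose $q$. By a \emph{rate} we mean a non-increasing sequence $a(k)\in(0,1/4]$, $k\in\N$, which tends to zero. We write $\ell_a(k)=\log(1/a(k))$.

\begin{corollary}\label{CorRates}
Let $a$ be a rate, and let $Z$ satisfy $|Z(s)|\le B$ and $\alpha(k)\le a(k)$ for all $s$ and $k$. In each of the cases below there are $A_1,A_2>0$, depending only on $N$ and $a$, such that for all finite $I$ and all $\epsilon>0$
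\begin{equation}\label{EqRates}
\p(|S-m|\ge\epsilon)\le A_1\exp(-A_2\epsilon^2/V)+A_1F(\epsilon/B).
\end{equation}
\begin{itemize}
\item[(a)] If there are $K\ge1$ and $0\le\gamma<N$ with $\ell_a(q)\le K(q/k)^\gamma\ell_a(k)$ for all $1\le k\le q$, then $F(x)=a(\lceil A_2x^{1/N}\rceil)$.
\item[(b)] If $\ell_a(k)\ge\kappa k^N$ for some $\kappa>0$ and all $k$, then $F(x)=\exp\{-A_2x/(\log(e+x))^N\}$.
\item[(c)] If $\sum_k\ell_a(k)^{-1/N}<\infty$, then $F(x)=\exp(-A_2x)$.
\end{itemize}
The median can be replaced by $\E S$ in (b) and (c), and also in (a) if $\sum_kk^{N-1}a(k)<\infty$.
\end{corollary}

\begin{proof}
In this proof $A$ denotes constants depending only on $N$ and $a$. Put $x=\epsilon/B$. Since $q_0\le A$, Theorem~\ref{ThmMain} bounds the probability by
\[
C\exp\{-\epsilon^2/(AV)\}+C\exp\{-cx/H(q)\}+Ca(q).
\]
In case (a), $\ell_a(k)^{-1/N}\le(Kq^\gamma/\ell_a(q))^{1/N}k^{-\gamma/N}$ for $k\le q$, and $\ell_a(q)\le Aq^N$. Summation gives $H(q)\le Aq^N/\ell_a(q)$. Take $q=\lceil A_2x^{1/N}\rceil$. If $q=1$, the claim is trivial for $A_1\ge1/a(1)$. Otherwise $q^N\le(2A_2)^Nx$, so $cx/H(q)\ge\ell_a(q)$ if $A_2$ is small enough.

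In case (b), take $q=\lceil x^{1/N}\rceil$. Then $H(q)\le A(\log(e+x))^N$ and $a(q)\le e^{-\kappa x}$. In case (c), $H(q)\le A$ for all $q$, and we let $q\to\infty$.

Under the conditions of the last assertion $F$ is integrable on $(0,\infty)$, so \eqref{EqRates} implies $|\E S-m|\le A(\sqrt V+B)$. For $\epsilon\ge2A(\sqrt V+B)$ we apply \eqref{EqRates} with $\epsilon/2$. For smaller $\epsilon$ the right-hand side is at least $1$ once $A_1$ is large enough.
\end{proof}

Case (a) includes logarithmic rates, all polynomial rates, for which it gives \eqref{EqPoly}, and the rates $\exp(-\kappa k^\gamma)$ with $0<\gamma<N$. For exponential mixing and $N\ge2$, it removes the logarithms from the bound of \cite{krebs2017} and needs no condition on the shape of $I$. Case (c) is the classical Bernstein inequality up to constants.

\section{Lower bounds for \texorpdfstring{$\alpha$}{alpha}-mixing processes on \texorpdfstring{$N$}{N}-dimensional lattices}\label{SecLower}

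In this section $B=1$, $I=\{1,\ldots,L\}^N$ and ${\bf n}=L^N$. All fields vanish outside $I$, so $\alpha(k)=0$ for $k\ge L$.

First let $Z(s)=1_A$ for all $s\in I$, where $A$ is an event of probability $\delta\in(0,1/4]$. Then $\alpha(k)\le\delta$, $m=0$, $V\le{\bf n}$ and $\p(S={\bf n})=\delta$. This example has three consequences.
\begin{itemize}
\item Fix $q$ and a small $\delta$, and let $L\to\infty$. The exponential term in \eqref{EqMain} tends to zero for $\epsilon={\bf n}$. So the remainder cannot be replaced by a quantity of smaller order than $\alpha(q)$.
\item The exponential term also tends to zero for $\epsilon=\delta{\bf n}\ge{\bf n}\alpha(q)$, although $|S-\E S|\ge\delta{\bf n}$ always holds. So the restriction on $\epsilon$ for centering at the mean is needed, up to its constant.
\item For a rate $a$, take $\delta=a(L)$. Then $\alpha(k)\le a(k)$ for all $k$, and $\p(|S-m|\ge{\bf n})=a({\bf n}^{1/N})$. So Corollary~\ref{CorRates}(a) is optimal up to the values of $A_1$ and $A_2$, for every rate it covers.
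\end{itemize}

The logarithmic factor in Corollary~\ref{CorRates}(b) comes from many scales at once. The following construction shows that the sum defining $H$ also occurs in a lower bound.

\begin{theorem}\label{ThmLower}
Let $a$ be a rate, $w,R\in\N$ and $L=wR$. There is a $\{0,1\}$-valued random field with $\alpha(k)\le a(k)$ for all $k$, with $m=0$, and with
\[
\p(S={\bf n})\ge\exp\Big\{-2^N{\bf n}\Big(\sum_{k=w}^L\ell_a(k)^{-1/N}\Big)^{-N}-R^N\log(4R^N)\Big\}.
\]
\end{theorem}

\begin{proof}
Let $\Gamma=\{1,\ldots,R\}^N$, $M=R^N$ and $b_j=\ell_a((j+1)w)$ for $j\ge0$. The $b_j$ are non-decreasing.

\medskip\noindent\emph{Step 1: a set function.}
The $j$-components of a subset of $\Gamma$ are its connected components when points at distance at most $j$ are joined. In particular, $0$-components are single points. For $y:\Gamma\to[0,\infty)$ write $y(E)=\sum_{s\in E}y(s)$. Call $y$ admissible if $y(E)\le b_j$ for every $j\ge0$ and every $j$-component $E$ of its support. Let $r(A)$ be the supremum of $y(\Gamma)$ over the admissible $y$ supported in $A$. Then $r$ is increasing, $r(\emptyset)=0$ and $r(\{s\})=b_0$. If $d_\infty(A,A')\ge j\ge1$, then
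\begin{equation}\label{EqAdditive}
\min\{r(A)+r(A'),b_j\}\le r(A\cup A')\le r(A)+r(A').
\end{equation}
The upper bound holds because restrictions of admissible functions are admissible. For the lower bound, add admissible functions supported in $A$ and in $A'$. If the total mass exceeds $b_j$, scale it down to $b_j$. The constraints for $i\ge j$ then hold. Those for $i<j$ hold because no $i$-component meets both $A$ and $A'$.

\medskip\noindent\emph{Step 2: a bound for $r(\Gamma)$.}
Let $y$ be admissible and $h_j=\sum_{i=0}^jb_i^{-1/N}$. We claim that every $j$-component $E$ of the support of $y$ satisfies
\begin{equation}\label{EqVolume}
\vol\big(E+[0,j+1)^N\big)\ge h_j^N\,y(E).
\end{equation}
For $j=0$ this says $y(E)\le b_0$. For $j\ge1$, the sets $E'+[0,j)^N$ are disjoint as $E'$ runs through the $(j-1)$-components of $E$. So $\vol(E+[0,j)^N)\ge h_{j-1}^Ny(E)$ by induction. Add the cube $[0,1)^N$ and use Proposition~\ref{PropBM} and $y(E)\le b_j$:
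\[
\vol\big(E+[0,j+1)^N\big)^{1/N}\ge h_{j-1}y(E)^{1/N}+1\ge h_j\,y(E)^{1/N}.
\]
This proves \eqref{EqVolume}. For $j=R-1$ the whole support is one component and the volume is at most $(2R)^N$. By monotonicity, $h_{R-1}\ge w^{-1}\sum_{k=w}^L\ell_a(k)^{-1/N}$. Hence
\begin{equation}\label{EqRank}
r(\Gamma)\le2^N{\bf n}\Big(\sum_{k=w}^L\ell_a(k)^{-1/N}\Big)^{-N}.
\end{equation}

\medskip\noindent\emph{Step 3: a random set.}
For $A\subseteq\Gamma$ put
\[
u(A)=(4M)^{-|A|}e^{-r(A)},\qquad\mu(A)=\sum_{A\subseteq A'\subseteq\Gamma}(-1)^{|A'\setminus A|}u(A').
\]
Adding a point to a set multiplies $u$ by at most $1/(4M)$. So the sum of the $u(A')$ with $A'\supseteq A$ and $|A'\setminus A|=i$ is non-increasing in $i$, and therefore $\mu(A)\ge0$. By M\"obius inversion, $\sum_{A'\supseteq A}\mu(A')=u(A)$. As $u(\emptyset)=1$, the function $\mu$ is the law of a random set $\Xi\subseteq\Gamma$ with $\p(\Xi\supseteq A)=u(A)$. In particular,
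\begin{equation}\label{EqEmpty}
\p(\Xi\ne\emptyset)\le M(4M)^{-1}e^{-b_0}=a(w)/4 .
\end{equation}

Let $T,T'\subseteq\Gamma$ have distance at least $j\ge1$. For $A\subseteq T$ and $A'\subseteq T'$, \eqref{EqAdditive} gives
\[
|u(A\cup A')-u(A)u(A')|\le(4M)^{-|A|-|A'|}e^{-b_j}.
\]
By inclusion and exclusion,
\begin{multline*}
\sum_{E\subseteq T,\,E'\subseteq T'}\big|\p(\Xi\cap T=E,\ \Xi\cap T'=E')-\p(\Xi\cap T=E)\,\p(\Xi\cap T'=E')\big|\\
\le\sum_{A\subseteq T,\,A'\subseteq T'}2^{|A|+|A'|}\,|u(A\cup A')-u(A)u(A')|\le\Big(1+\frac1{2M}\Big)^Me^{-b_j}\le2e^{-b_j}.
\end{multline*}
The left-hand side is twice a total variation distance. Therefore
\begin{equation}\label{EqXiMix}
\alpha\big(\sigma(\Xi\cap T),\sigma(\Xi\cap T')\big)\le a((j+1)w).
\end{equation}

\medskip\noindent\emph{Step 4: the field.}
For $s\in I$ let $Z(s)=1$ if $(\lceil s_1/w\rceil,\ldots,\lceil s_N/w\rceil)\in\Xi$, and let $Z(s)=0$ otherwise. Sites at distance at least $k$ correspond to points of $\Gamma$ at distance at least $j=\lfloor k/w\rfloor$. For $k\ge w$, \eqref{EqXiMix} gives $\alpha(k)\le a((j+1)w)\le a(k)$. For $k<w$, \eqref{EqEmpty} gives $\alpha(k)\le\p(\Xi\ne\emptyset)\le a(k)$. It also shows that $m=0$. Finally, $\p(S={\bf n})=u(\Gamma)=(4M)^{-M}e^{-r(\Gamma)}$, and \eqref{EqRank} completes the proof.
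\end{proof}

\begin{corollary}
Let $\kappa>0$ and $a(k)=\min\{1/4,\exp(-\kappa k^N)\}$. There are $A_3,A_4>0$, depending only on $N$ and $\kappa$, such that for $L=R^2$ and all large $R\in\N$
\[
\exp\Big\{-\frac{A_3\,{\bf n}}{(\log{\bf n})^N}\Big\}\le\sup_Z\ \p(|S-m|\ge{\bf n})\le\exp\Big\{-\frac{A_4\,{\bf n}}{(\log{\bf n})^N}\Big\}.
\]
The supremum runs over all fields with $|Z(s)|\le1$ and $\alpha(k)\le a(k)$ for all $s$ and $k$.
\end{corollary}

\begin{proof}
The upper bound is Corollary~\ref{CorRates}(b) with $V\le{\bf n}$. For the lower bound take $w=R$ in Theorem~\ref{ThmLower}. Then $R^N=\sqrt{\bf n}$, and for large $R$ we have $\sum_{k=R}^{R^2}\ell_a(k)^{-1/N}\ge\kappa^{-1/N}\log R=\kappa^{-1/N}(\log{\bf n})/(2N)$.
\end{proof}

\appendix
\section{Appendix}

We begin with standard facts about the mixing coefficient; see also \cite{bradley2005}.

\begin{proposition}\label{PropCov}
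Let $f,g$ be random variables and $\delta=\alpha(\sigma(f),\sigma(g))$.
\begin{itemize}
\item[(a)] If $f,g\in L^4$, then $|\Cov(f,g)|\le12\,\delta^{1/2}\|f\|_4\|g\|_4$ (\cite{davydov1968}).
\item[(b)] If $0\le f\le b$ and $0\le g\le b'$, then $|\Cov(f,g)|\le\delta bb'$.
\item[(c)] If $Z'$ is an independent copy of the field $Z$, the mixing coefficients of $Z-Z'$ are at most $2\alpha(k)$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of (b) and (c)]
For (b), write $\Cov(f,g)=\int_0^b\int_0^{b'}\Cov(1_{\{f>x\}},1_{\{g>y\}})\,dy\,dx$. For (c), let the events $A,A'$ be determined by $(Z,Z')$ on two index sets at distance at least $k$. Given $Z'$, the covariance of their indicators is at most $\alpha(k)$ in absolute value. By (b), so is the covariance of $\p(A\mid Z')$ and $\p(A'\mid Z')$. The law of total covariance gives the claim.
\end{proof}

The next inequality is a tail version of the random splitting argument of \cite{bradley1992} and \cite{brycsmolenski1993}.

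\begin{proposition}\label{PropSigns}
If the finite family $(X_j)$ is symmetric and $\delta$-independent, then for $y>0$
\[
\p\Big(\Big|\sum_jX_j\Big|>2y\Big)\le4\,\p\Big(\Big|\sum_j\eta_jX_j\Big|>y\Big)+8\delta .
\]
\end{proposition}

\begin{proof}
Fix the signs and let $U_\pm$ be the sum of the $X_j$ with $\eta_j=\pm1$. By symmetry, $\p(U_-\le0)\ge1/2$ and
\[
\tfrac12\p(|U_+-U_-|>y)=\p(U_+-U_->y)\ge\p(U_+>y,\ U_-\le0)\ge\tfrac12\p(U_+>y)-\delta .
\]
The same holds with $U_+$ and $U_-$ exchanged. Using symmetry once more,
\[
\p(|U_++U_-|>2y)\le2\p(U_+>y)+2\p(U_->y)\le4\p(|U_+-U_-|>y)+8\delta .
\]
Now average over the signs.
\end{proof}

The same splitting gives an inequality of the type introduced by \cite{hj1974}.

\begin{proposition}\label{PropSquare}
Let $T$ be the sum of a finite $\delta$-independent family $(X_i)$ with values in $[0,b]$. Then for $x\ge6b$ and all integers $j\ge0$
\[
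\p(T>3^jx)\le\big(4\p(T>x)\big)^{2^j}+16\delta .
\]
\end{proposition}

\begin{proof}
Let $T_\pm$ be the sum of the $X_i$ with $\eta_i=\pm1$. Given $(X_i)$, the difference $T_+-T_-$ is centered and has variance at most $bT$. If $T>3x$, Chebyshev's inequality shows that $|T_+-T_-|<T/3$ with conditional probability at least $1-9b/T\ge1/2$. In that case both $T_+$ and $T_-$ exceed $x$. On the other hand $T_\pm\le T$, so for fixed signs $\p(T_+>x,\ T_->x)\le\p(T>x)^2+\delta$. Therefore
\[
\p(T>3x)\le2\p(T>x)^2+2\delta .
\]
Applied with $3^jx$ in place of $x$, this shows that $z_j=4\p(T>3^jx)$ satisfies $z_{j+1}\le\max\{z_j^2,16\delta\}$. If $16\delta\le1$, induction gives $z_j\le\max\{z_0^{2^j},16\delta\}$. If $16\delta>1$, there is nothing to prove.
\end{proof}

Finally, we state the case of the Brunn--Minkowski inequality used in Section~\ref{SecLower}.

\begin{proposition}[see \cite{gardner2002}]\label{PropBM}
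If $E,E'\subset\R^N$ are nonempty finite unions of bounded boxes, then $\vol(E+E')^{1/N}\ge\vol(E)^{1/N}+\vol(E')^{1/N}$, where $\vol$ is Lebesgue measure.
\end{proposition}

\end{document}
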